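# On the Limits of Reweighting for Alpha Divergence Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The standard unbiased gradient estimators of an alpha-divergence have a signal-to-noise ratio (SNR) that is exponentially small in the dimension $d$. Like their biased competitors, they combine $N$ single-sample gradients using weights computed from importance ratios. We find the largest SNR that any such weighting can reach. Our formula is asymptotically exact, holds for every polynomial $N$, and applies to each target separately. Under nondegeneracy conditions, it covers mean-field approximations of bounded-degree graphical models, and full-rank Gaussians. For graphical models the optimum is a staircase: about $d^k$ samples reveal the first $k$ derivatives of the gradient with respect to alpha at zero, and nothing more. For factorized and Gaussian targets, an explicit estimator reaches any fixed accuracy with polynomially many samples. However, no single exponent suffices for all strongly log-concave factorized targets, and on a smooth grid model every weighting of polynomially many samples has vanishing SNR.

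## 1 Introduction

Variational inference (VI) fits a distribution $q_w$ to a target $p$, usually by minimizing $\mathrm{KL}(q_w\|p)$. Alpha-divergences contain this objective as the case $\alpha\to0$, and larger values of $\alpha$ give approximations that cover the target better. Their gradients, however, are hard to estimate. Geffner and Domke (2021a) proved that for $\alpha\neq0$ the SNR of the reparameterization estimators decays exponentially in $d$, even for factorized or Gaussian targets. They also observed that biased estimators drift towards the KL solution in high dimensions (Geffner and Domke, 2021b), and called for a matching analysis of biased methods.

All the estimators in those two papers reweight the same single-sample gradients. This raises a question: how much of the difficulty comes from a poor choice of weights?

We answer it by computing the SNR of the best possible weights. Informally, regard the gradient as a power series in $\alpha$, whose constant term is the KL gradient. Then each further term of the series costs another factor of $d$ in samples.

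Section 3 defines the class of estimators. Section 4 gives the exact formula, for arbitrary bounded-degree graphical models (Theorem 1) and for full-rank Gaussians (Theorem 6). We also show the following.

- In both scenarios of Geffner and Domke (2021a), the exponential cost can be avoided. An explicit estimator reaches accuracy $\delta$ with $C_\delta\,d^{O(\log(1/\delta))}$ samples (Theorems 3 and 6).
- For every $m$, there is a factorized, nearly Gaussian target for which the optimal SNR rises from $0$ to $1$ at $N\asymp d^m$ (Proposition 4).
- For every $\alpha\ne0$, there is a smooth grid model with a large gradient for which the optimal SNR tends to $0$ at every polynomial $N$ (Theorem 5).

The negative results hold even when the weights are designed with full knowledge of the target.

## 2 Preliminaries

**Variational inference.** Let $z=\mathcal T_w(\epsilon)\sim q_w$, and let $\tilde p$ be an unnormalized version of $p$. One sample gives a log-weight, a "sticking the landing" gradient (Roeder et al., 2017), and a score:
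$$
L=\log\frac{\tilde p(z)}{q_w(z)},\qquad 
G=\nabla_w\log\frac{q_{\bar w}(\mathcal T_w(\epsilon))}{\tilde p(\mathcal T_w(\epsilon))}\Big|_{\bar w=w},\qquad 
S=\nabla_w\log q_w(z).
$$
In $S$ the point $z$ is held fixed. The ordinary reparameterization gradient is $G+S$.

**Alpha-divergences** are given by $D_\alpha(p\|q_w)=\mathbb E_{q_w}[(p/q_w)^\alpha-1]/(\alpha^2-\alpha)$, extended by continuity to $\alpha\in\{0,1\}$. Define
$$
h(\zeta)=\frac{\mathbb E[e^{\zeta L}G]}{\mathbb E[e^{\zeta L}]}.\tag{1}
$$
The gradient $\nabla_wD_\alpha$ is a positive multiple of $h(\alpha)$ (Geffner and Domke, 2021a). We fix $\alpha\neq0$, write $h=h(\alpha)$, and assume that this vector is finite and nonzero. We also make the usual assumption that gradients and expectations can be exchanged, for $\zeta=\alpha$ and for $\zeta$ near $0$. The score and reparameterization forms of $\nabla_w\mathbb E_{q_w}(\tilde p/q_{\bar w})^\zeta$ then agree:
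$$
\mathbb E[e^{\zeta L}S]=-\zeta\,\mathbb E[e^{\zeta L}G].\tag{2}
$$
Near zero, write $h(\zeta)=\sum_j a_j\zeta^j$. Thus $a_0$ is the KL gradient, and $j!\,a_j$ is the joint cumulant of $G$ with $j$ copies of $L$.

**Unbiased and biased methods.** Unbiased methods weight each sample by $e^{\alpha L}$. Most biased methods normalize these weights (Bornschein and Bengio, 2015; Li and Turner, 2016). Daudel et al. (2023) and Daudel and Roueff (2024) analyze the resulting bounds and gradients, including in high dimensions. For factorized models with fixed $d$ and $N\to\infty$, Andrade (2026) shows that the leading noise term of a self-normalized estimator is exponential in $d$. Each of these results concerns particular weights.

For importance sampling itself, Chatterjee and Diaconis (2018) show that the usual averages need about $e^{\mathrm{KL}}$ samples. Block and Shetty (2026) give lower bounds for all estimators of a normalizing constant, in the worst case over unstructured targets. We know of no earlier result that optimizes the gradient's SNR over all weights.

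The **signal-to-noise ratio** of an unbiased estimator is $\|\mathbb E\hat g\|^2/\mathbb E\|\hat g\|^2$. For a biased estimator, only the part of the mean that points along the true gradient should count as signal. We therefore use
$$
\mathrm{SNR}[\hat g]=\frac{\langle\mathbb E\hat g,h\rangle_+^2}{\|h\|^2\,\mathbb E\|\hat g\|^2}
=1-\min_{s\ge0}\frac{\mathbb E\|s\hat g-h\|^2}{\|h\|^2}.\tag{3}
$$
This agrees with the usual definition for unbiased estimators. We set it to $0$ if $\mathbb E\|\hat g\|^2$ is zero or infinite. Matrices are treated as vectors, with the Frobenius norm.

## 3 Gradient Estimators

Let $(L_n,G_n,S_n)$, $n=1,\dots,N$, come from independent samples. A *reweighted estimator* has the form
$$
\hat g=\sum_{n=1}^N \big(c_nG_n+c_n'S_n\big),\tag{4}
$$
where $c_n$ and $c_n'$ are arbitrary measurable real functions of $L_1,\dots,L_N$. These functions may be negative, and may be chosen using any knowledge of $p$, $q_w$ and $\alpha$. We write $\mathrm{SNR}^*_N$ for the supremum of (3) over this class.

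The class contains both estimators of Geffner and Domke (2021a). For example, their doubly reparameterized estimator has $c_n=e^{\alpha L_n}/N$ and $c_n'=0$. It also contains the self-normalized estimators above, CHIVI (Dieng et al., 2017), the estimator of Tucker et al. (2019), and jackknife corrections (Nowozin, 2018).

Our positive results use the following member. With $\omega=e^{2\pi\mathrm i/(j+1)}$, set
$$
\hat a_j=\frac1{(j+1)!}\,\mathrm{Re}\Big[\Big(\sum_{n=1}^{j+1}\omega^nL_n\Big)^{j}\,\sum_{n=1}^{j+1}\omega^nG_n\Big].\tag{5}
$$
By a formula of Good (1975), $\mathbb E\hat a_j=a_j$ (Appendix A). Given real numbers $x_0,\dots,x_k$, the *cumulant estimator* $g^{\rm cum}$ averages $\sum_jx_j\hat a_j$ over $\lfloor N/(k+1)\rfloor$ disjoint groups of $k+1$ samples. It needs neither the normalizing constant of $\tilde p$ nor its factorization.

Cumulant expansions of log-weights go back to Zwanzig (1954), and Bamler et al. (2017) use related expansions in VI. We choose the $x_j$ by analytic continuation, as in the interpolation method of Barvinok (2016).

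## 4 SNR Analysis

Limits are taken along an arbitrary sequence of models with $d\to\infty$. The constants $\eta>0$ and $\Delta$ below do not depend on $d$. Proofs are in Appendix B.

Two scalars enter the answer:
$$
\sigma^2=\mathrm{Var}\,L,\qquad \tau=\min_{t\in\mathbb R}\mathbb E\|G-a_0+tS\|^2 .
$$
The second is the variance of the single-sample KL gradient when the score is used as an optimal control variate.

### 4.1 Sparse Graphical Models

Let $q_w=\prod_{i=1}^dq_{w_i}$, with $z_i=\mathcal T_{w_i}(\epsilon_i)$, independent $\epsilon_i$, and at most $\Delta$ parameters in each block $w_i$. Suppose that $L=\sum_f\ell_f$, where each factor $\ell_f$ involves at most $\Delta$ variables and each variable appears in at most $\Delta$ factors. Two variables are adjacent if they share a factor. The index $i$ on a vector denotes its block for $w_i$. We assume the following.

- **A1 (moments).** $\mathbb Ee^{\eta\|V\|}\le2$ whenever $V$ is one of $\ell_f-\mathbb E\ell_f$, $G_i$ or $S_i$.
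- **A2 (continuity).** For at least $\eta d$ indices $i$, with probability at least $\eta$ over $\epsilon_{-i}$, the conditional law of $\sum_{f\ni i}\ell_f$ dominates $\eta$ times Lebesgue measure on some interval of length $\eta$.
- **A3 (noise).** $\tau\ge\eta d$ and $\mathbb E\|S\|^2\ge\eta d$.

The interactions need not be weak, and $p$ need not be log-concave. A2 rules out cases such as discrete models, where the exact value of $L$ can identify the whole sample. A3 rules out cases such as isotropic mean-zero Gaussians, where one control variate removes all the noise.

**Theorem 1.** *Assume A1–A3. Fix $k\geq1$, let $N\to\infty$ with $N\le d^k$, and define*
$$
W=\sum_{j=0}^k\nu_j\,a_ja_j^\top,\qquad \nu_j=\frac{N\,j!}{\tau\,\sigma^{2j}} .
$$
*Then*
$$
1-\mathrm{SNR}_N^*=(1+o(1))\,\frac{\langle h,(I+W)^{-1}h\rangle}{\|h\|^2}.\tag{6}
$$

The matrix $W$ does not depend on $\alpha$. It describes the directions that a reweighting of $N$ samples can produce above the noise. Since $\tau$ and $\sigma^2$ have order $d$ and $\|a_j\|^2=O(d)$, its $j$-th term has norm $O(N/d^j)$.

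To make this explicit, let $\pi_k$ be the fraction of $\|h\|^2$ captured by projecting $h$ onto $\mathrm{span}(a_0,\dots,a_k)$, with $\pi_{-1}=0$. Let $a_j^\perp$ be the component of $a_j$ orthogonal to $a_0,\dots,a_{j-1}$.

**Corollary 2.** *Assume A1–A3, fix $k\ge0$, and let $N=o(d^{k+1})$. Then*
$$
\mathrm{SNR}^*_N\le\pi_k+o(1).\tag{7}
$$
*If also $N\to\infty$ and the Gram matrix of $a_0,\dots,a_k$ has eigenvalues at least $\eta d$, then*
$$
\mathrm{SNR}^*_N=\sum_{j=0}^k(\pi_j-\pi_{j-1})\frac{N}{N+N_j}+o(1),\qquad N_j=\frac{\tau\sigma^{2j}}{j!\,\|a_j^\perp\|^2},\tag{8}
$$
*and $N_j\asymp d^j$.*

As a function of $\log N/\log d$, the optimal SNR is thus a staircase with steps at the integers. With $N=o(d)$ samples, no weighting does better than the KL gradient. This is consistent with the drift reported by Geffner and Domke (2021b).

The result also has a spatial meaning. Block $i$ of $a_j$ depends only on factors within distance $j+1$ of variable $i$. Each additional hop through the graphical model therefore costs a factor of $d$ in samples.

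#### 4.1.1 Fully-Factorized Distributions

Let $p$ factorize too, so that $L=\sum_i\ell_i(z_i)$, and write $\bar\ell_i=\ell_i-\mathbb E\ell_i$. Here the error decreases geometrically with the number of terms, and the weights need not be tailored to the target.

**Theorem 3.** *Suppose that for all $i$,*
$$
\mathbb E\big[(1+e^{\alpha\bar\ell_i})\,e^{\eta(|\bar\ell_i|+\|G_i\|)}\big]\le1/\eta.\tag{9}
$$
*There are constants $C$ and $\theta<1$, depending only on $(\alpha,\eta)$, with the following property. For every $k$ there are $x_0,\dots,x_k$ and $C_k$, depending only on $(\alpha,\eta,k)$, such that for $N\ge k+1$,*
$$
\frac1d\,\mathbb E\|g^{\rm cum}-h\|^2\le C\theta^{2k}+C_k\frac{d^k}N .
$$

A mean squared error of $\delta^2$ per coordinate therefore costs $C_\delta\,d^{O(\log(1/\delta))}$ samples. When $\|h\|^2\asymp d$, the SNR is then $1-O(\delta^2)$. Condition (9) can hold even when the unbiased estimators have infinite variance.

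One might hope that a fixed polynomial gives at least a constant SNR for all well-behaved targets. It does not.

**Proposition 4.** *Fix an integer $m\ge1$ and $\delta\in(0,1)$. There is a smooth density $p_1$ with $|(-\log p_1)''-1|\le\delta$ such that, for $p=p_1^{\otimes d}$ and $q_w=\mathcal N(w,I)$ at $w=0$, we have $\|h\|^2\asymp d$ and*
$$
\mathrm{SNR}^*_N\to0\ \text{ if }N/d^m\to0,\qquad \mathrm{SNR}^*_N\to1\ \text{ if }N/d^m\to\infty .
$$

#### 4.1.2 A Target with a Phase Transition

Theorem 3 works because $h(\zeta)$ can be continued analytically from $0$ to $\alpha$, with bounds uniform in $d$. Interactions can prevent this. Place $d=n^2$ variables on an $n\times n$ box in $\mathbb Z^2$. Put $v_i=\tanh z_i$ inside the box and $v_i=1$ outside, and let
$$
\log\tilde p(z)=-\tfrac12\|z\|^2+\beta\sum_{i\sim j}v_iv_j,\tag{10}
$$
where the sum is over grid edges that meet the box. The Hessian of $\log\tilde p$ is bounded uniformly in $d$.

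**Theorem 5.** *Fix $\beta$ such that $\alpha\beta$ exceeds a sufficiently large absolute constant. Take the target (10), and $q_w=\mathcal N(w,I)$ at $w=0$. Then every coordinate of $h$ is bounded away from zero, yet $\mathrm{SNR}^*_N\to0$ whenever $N\le d^{O(1)}$.*

Under the tilted distribution, proportional to $p^\alpha q_w^{1-\alpha}$, the boundary pushes every variable upwards. Any fixed number of derivatives at $\alpha=0$ detects this only near the boundary.

### 4.2 Gaussians with Arbitrary Covariances

Let $p=\mathcal N(0,\Sigma_p)$ and $q_w=\mathcal N(0,\Sigma_q)$, with $w=A$, $\Sigma_q=AA^\top$ and $z=A\epsilon$. Let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of $\Sigma_p^{-1}\Sigma_q$, with mean $\bar\lambda$. Put $M=A^\top\Sigma_p^{-1}A-I$ and $B=A^{-\top}M$.

**Theorem 6.** *Suppose that the eigenvalues of $\Sigma_p$ and $\Sigma_q$ lie in $[\eta,1/\eta]$ and that $\sum_i(\lambda_i-\bar\lambda)^2\ge\eta d$. Suppose also that every $1+\alpha(\lambda_i-1)$ lies in a fixed interval $[u_-,u_+]\subset(0,\infty)$. Then the conclusion of Theorem 1 holds, with*
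$$
h=B(I+\alpha M)^{-1},\quad a_j=B(-M)^j,\quad \sigma^2=\tfrac12\|M\|^2,\quad\tau=(d+1)\min_t\|B+tA^{-\top}\|^2 .
$$
*Corollary 2 holds for $N=o(d^{k+2})$, with $N_j\asymp d^{j+1}$. Moreover, coefficients depending only on $(\alpha,u_-,u_+,k)$ give, for $N\ge k+1$,*
$$
\mathrm{SNR}[g^{\rm cum}]\ge1-4\left(\frac{\sqrt{u_+}-\sqrt{u_-}}{\sqrt{u_+}+\sqrt{u_-}}\right)^{2k+2}-C_k\frac{d^{k+1}}N .
$$

The vectors $a_0,\dots,a_k$ span a Krylov space. Each factor of $d$ in samples thus buys one iteration of a Krylov method for inverting $I+\alpha M$.

**Example.** Let $\alpha=0.4$ and $A=I$. Let half of the $\lambda_i$ equal $4$ and the rest equal $1/4$. The single-sample SNR computed by Geffner and Domke (2021a) contains a factor of about $0.87^d$. With rounded constants, (8) gives
$$
\mathrm{SNR}^*_N\approx0.83\,\frac N{N+0.74\,d}+0.17\,\frac N{N+2.3\,d^2}.
$$

### 4.3 Effect of SNR on Optimization

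The vector $h$ is the gradient of $R_\alpha(w)=\log\mathbb E_{q_w}(p/q_w)^\alpha/(\alpha^2-\alpha)$, which is nonnegative and has the same minimizers as $D_\alpha$. Suppose that this gradient is $K$-Lipschitz. A step of size $s$ then gives
$$
\mathbb E R_\alpha(w-s\hat g)\le R_\alpha(w)-s\langle\mathbb E\hat g,h\rangle+\tfrac12Ks^2\,\mathbb E\|\hat g\|^2 .
$$
The best $s\ge0$ guarantees a decrease of $\mathrm{SNR}[\hat g]\,\|h\|^2/(2K)$. So $\mathrm{SNR}^*_N$ is the largest fraction of the exact-gradient guarantee that reweighting can retain.

Suppose also that (9) holds at every iterate, and choose $k$ and $N$ so that the bound in Theorem 3 is at most $\delta^2$. Taking $s=1/K$ and summing over $T$ steps gives
$$
\frac1{T}\sum_{t<T}\mathbb E\|\nabla R_\alpha(w_t)\|^2\le\frac{2KR_\alpha(w_0)}T+\delta^2d .
$$

## 5 Discussion

The exponential decay found by Geffner and Domke (2021a) is not a limit of reweighting in either of their scenarios. A small bias and signed weights replace it by a polynomial cost. Their distinction between $\alpha=0$ and $\alpha\neq0$ survives in a different form: with polynomially many samples, reweighting sees the divergence only through finitely many derivatives at $\alpha=0$. The proof of Theorem 1 works for any nonzero vector $h$, so changing the objective does not enlarge the set of available directions.

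The results have three limitations. First, they are asymptotic, with constants that depend on $k$, and we make no claim about practical performance. Second, the negative results concern one gradient estimate at a given $w$, and do not bound the total cost of an adaptive algorithm. Third, they concern the class (4). Methods that run Markov chains, fit a model of $\log p$, or use separate weights for separate factors fall outside it. Theorem 5 shows that some such departure is needed to estimate the gradient of general sparse targets from polynomially many samples.

## A Derivation of the Estimator

In both appendices, $c$ and $C$ are positive constants that may depend on all fixed parameters and orders, but not on $d$ or $N$.

Joint cumulants are multilinear, and they add over independent random vectors. A joint cumulant of order $r$ of $(\sum_n\omega^nG_n,\sum_n\omega^nL_n)$ is therefore $\sum_{n=1}^{j+1}\omega^{nr}$ times the corresponding cumulant of $(G,L)$. This factor is $0$ for $1\le r\le j$, and $j+1$ for $r=j+1$.

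Expand the expectation of the product in (5) into cumulants. Only the partition with one block survives, and it contributes $(j+1)\,j!\,a_j$. Hence $\mathbb E\hat a_j=a_j$.

For $j\ge1$ we have $\sum_n\omega^n=0$, so the $L_n$ in (5) may be centered. Cauchy–Schwarz then gives
$$
\mathbb E\|\hat a_j\|^2\le C\,\|G\|_{L^4}^2\,\|L-\mathbb EL\|_{L^{4j}}^{2j}.\tag{11}
$$

## B Proofs

Adding a constant to $L$ changes neither $h$ nor the class (4). We therefore center every $\ell_f$, and put $Z=L/\sigma$.

### B.1 Sparse Models: Auxiliary Lemmas

Let $\mathcal B(i,r)$ be the set of variables within distance $r$ of $i$. Call a random vector $U=(U_i)$ *local* if each $U_i$ has at most $\Delta$ components, depends only on the variables in $\mathcal B(i,1)$, and has uniformly bounded moments of every order. Both $G$ and $S$ are local. Let $u_j$ be $1/j!$ times the joint cumulant of $U$ with $j$ copies of $L$.

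The two lemmas use only A2 and the part of A1 that concerns the $\ell_f$. The first is the dependency-graph bound of Janson (1988).

**Lemma 7.** *Let $U$ be local. The block $u_{j,i}$ is determined by $U_i$ and the factors contained in $\mathcal B(i,j+1)$, and $\|u_j\|^2\le Cd$. Every cumulant of order at least two of $L$ is $O(d)$. The same holds for $\sum_iU_i$ when the $U_i$ are scalars. In particular, both sums deviate from their means by $O(\sqrt d)$ in every $L^s$.*

*Proof.* Expand by multilinearity. A joint cumulant vanishes if its arguments split into two independent groups. The only surviving terms are therefore clusters connected through shared variables. A cluster formed by $U_i$ and $j$ factors lies in $\mathcal B(i,j+1)$. Each term belongs to a bounded number of clusters of a given size, and each cluster has a bounded cumulant. The moment–cumulant formula gives the last claim. ∎

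The second lemma describes what the log-weight reveals about a sample. Its proof combines splitting and integration by parts, as in Bally and Caramellino (2016), with a cumulant expansion of the kind used by Barbour (1986) and Rinott and Rotar (2003). Step 2 is a higher-order form of the convergence of Fisher information in the central limit theorem (Bobkov et al., 2014). Let $\mathrm{He}_j$ denote the probabilists' Hermite polynomials.

**Lemma 8.** *We have $\sigma^2\asymp d$, and all moments of $Z$ converge to those of $\mathcal N(0,1)$. There are functions $\psi_0=1,\psi_1,\psi_2,\dots$ of $Z$ with $\|\psi_j\|_{L^s}\le C$ for every $s<\infty$ and $\|\psi_j-\mathrm{He}_j(Z)\|_{L^2}\to0$. For every local $U$ and fixed $J$, they satisfy*
$$
\mathbb E[U\mid L]=\sum_{j=0}^J\sigma^{-j}\psi_j\,u_j+r,\qquad\mathbb E\|r\|\le Cd^{(1-J)/2}.\tag{12}
$$

*Proof.* **Step 1: integration by parts.** Among the indices in A2, choose a set $\mathcal I$ of at least $cd$ variables at pairwise distance at least $3$. Write $F_i=\sum_{f\ni i}\ell_f$. Given the variables outside $\mathcal I$, the $F_i$ with $i\in\mathcal I$ are independent, and $L$ is their sum plus a constant.

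Let $\rho$ be the bump $e^{-1/(1-x^2)}$, rescaled to a probability density on $[0,\eta/2]$. Under $\rho$, the function $-\rho'/\rho$ has mean zero and finite moments of all orders.

The event in A2 depends only on the neighbors of $i$. On that event, the conditional law of $F_i$ dominates $c\rho_i$, where $\rho_i$ is a translate of $\rho$ by a measurably chosen multiple of $\eta/2$. Using an extra independent uniform variable for each $i$, define $\chi_i\in\{0,1\}$ so that
$$
\mathbb P(\chi_i=1,\ F_i\in dy\mid\epsilon_{-i})=c\rho_i(y)\,dy
$$
on that event, and $\chi_i=0$ off it. The balls $\mathcal B(i,1)$ are disjoint, so the $\chi_i$ are independent. Their means are at least $c\eta$.

Let $n_0=\lfloor\frac12\mathbb E\sum_i\chi_i\rfloor$, which has order $d$. The event $\mathcal E=\{\sum_i\chi_i\ge n_0\}$ has probability at least $1-Ce^{-cd}$. Let $\mathcal F$ be generated by the $\chi_i$ and the variables outside $\mathcal I$. Given $\mathcal F$, the $F_i$ are independent, and those with $\chi_i=1$ have density $\rho_i$. Thus $\sigma^2\ge\mathbb E\,\mathrm{Var}(L\mid\mathcal F)\ge cd$. Together with Lemma 7, this proves the first sentence of the lemma.

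Fix $j\ge1$. On $\mathcal E$, form $j$ disjoint groups, each of $\lfloor n_0/j\rfloor$ indices with $\chi_i=1$. Average $-(\rho_i'/\rho_i)(F_i)$ within each group, and let $\Xi_j$ be $\sigma^j$ times the product of the $j$ averages. Set $\Xi_j=0$ off $\mathcal E$, and $\Xi_0=1$.

Given $\mathcal F$, the averages are independent with $L^s$ norms $O(d^{-1/2})$. So $\Xi_j$ has uniformly bounded conditional moments. Integrating by parts once in each group gives
$$
\mathbb E[\phi^{(j)}(Z)\mid\mathcal F]=\mathbb E[\Xi_j\,\phi(Z)\mid\mathcal F]\quad\text{on }\mathcal E\tag{13}
$$
for every smooth bounded $\phi$ with bounded derivatives. Define $\psi_j=\mathbb E[\Xi_j\mid Z]$.

**Step 2: the Hermite limit.** By (13), $|\mathbb E[1_{\mathcal E}e^{\mathrm ixZ}]|\le C|x|^{-j}$ for every $j$. This Fourier transform also converges pointwise to $e^{-x^2/2}$. By inversion and dominated convergence, the measure $\mathbb P(\mathcal E,Z\in\cdot)$ has a smooth density $\varrho$, and each $\varrho^{(j)}$ converges uniformly to the corresponding derivative of the standard normal density. Equation (13) also gives, for $j\geq1$,
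$$
\psi_j=\mathbb P(\mathcal E\mid Z)\,(-1)^j\varrho^{(j)}(Z)/\varrho(Z),
$$
read as $0$ where $\varrho=0$. Hence $\psi_j-\mathrm{He}_j(Z)\to0$ in probability. Both terms are bounded in $L^4$, so the convergence holds in $L^2$.

**Step 3: the expansion.** Fix $i$ and a smooth compactly supported $\phi$ with $|\phi|\le1$. Let $L_{\rm in}$ be the sum of the factors that meet $\mathcal B(i,J+1)$, and let $L_{\rm out}=L-L_{\rm in}$. Let $\xi$ denote the variables at distance exactly $J+2$ from $i$.

Let $\mathcal I'$ consist of the indices in $\mathcal I$ at distance at least $J+3$ from $i$, and put $\mathcal E_i=\{\sum_{l\in\mathcal I'}\chi_l\ge n_0\}$. Then $\mathcal E_i\subset\mathcal E$. Only boundedly many indices were removed, so $\mathbb P(\mathcal E_i)\ge1-Ce^{-cd}$.

Given $\xi$, the pair $(U_i,L_{\rm in})$ is independent of $(L_{\rm out},1_{\mathcal E_i})$. Define
$$
\Phi_\xi(y)=\mathbb E\big[1_{\mathcal E_i}\,\phi\big((L_{\rm out}+y)/\sigma\big)\mid\xi\big].
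$$
The integration by parts of Step 1, using only indices in $\mathcal I'$, gives $\sup_y|\Phi_\xi^{(J+1)}(y)|\le C\sigma^{-J-1}$, uniformly in $\xi$.

For $j\le J$, the conditional joint cumulant of $U_i$ with $j$ copies of $L_{\rm in}$, given $\xi$, is exactly $j!\,u_{j,i}$. Indeed, every connected cluster in its expansion lies in $\mathcal B(i,J+1)$, and so does not involve $\xi$. The moment–cumulant formula now shows that the linear functional
$$
\Lambda_\xi(\Phi)=\mathbb E\Big[U_i\,\Phi(L_{\rm in})-\sum_{j=0}^Ju_{j,i}\,\Phi^{(j)}(L_{\rm in})\ \Big|\ \xi\Big]
$$
vanishes on polynomials of degree at most $J$.

Subtract from $\Phi_\xi$ its Taylor polynomial of degree $J$ at $0$. The $j$-th derivative of the remainder is at most $C\sigma^{-J-1}|y|^{J+1-j}$ in absolute value. Since $U_i$ and $L_{\rm in}$ have bounded moments, $\mathbb E\|\Lambda_\xi(\Phi_\xi)\|\le C\sigma^{-J-1}$. Consequently,
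$$
\Big\|\mathbb E[1_{\mathcal E_i}U_i\,\phi(Z)]-\sum_{j=0}^J\sigma^{-j}u_{j,i}\,\mathbb E[1_{\mathcal E_i}\phi^{(j)}(Z)]\Big\|\le Cd^{-(J+1)/2}.
$$
The event $\mathcal E_i$ belongs to $\mathcal F$, so (13) lets us replace $\phi^{(j)}(Z)$ by $\Xi_j\phi(Z)$. Dropping the indicators then costs $Ce^{-cd}$, by Cauchy–Schwarz. Thus $\|\mathbb E[r_i\,\phi(Z)]\|\le Cd^{-(J+1)/2}$.

Since $r_i$ is a function of $Z$, taking the supremum over $\phi$ bounds each of its components in $L^1$. Summing over $i$ gives (12). ∎

### B.2 Sparse Models: Main Result

Let $t$ attain the minimum in the definition of $\tau$. Put
$$
X=G+tS,\qquad Y=X-a_0,\qquad \tau'=\mathbb E\|S\|^2,\qquad a_{-1}=0 .
$$
Optimality of $t$ gives $\mathbb E\langle Y,S\rangle=0$ and $t^2\le\mathbb E\|G-a_0\|^2/\tau'$. The proof of Theorem 1 uses only the following consequences of (2), A3 and the two lemmas.

- **F1.** $\sigma^2\asymp d$, and the moments of $Z$ converge to the standard normal ones.
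- **F2.** $\|a_j\|^2\le Cd$. With $\psi_j$ as in Lemma 8, expansion (12) holds for $X$ with $u_j=a_j-ta_{j-1}$, and for $S$ with $u_j=-a_{j-1}$.
- **F3.** $|t|\le C$ and $\tau\asymp\tau'\ge cd$. In every $L^s$, the variables $\|Y\|^2$, $\|S\|^2$ and $\langle Y,S\rangle$ deviate from their means by $O(\tau/\sqrt d)$.

We also use the ridge regression identity
$$
\langle h,(I+W)^{-1}h\rangle=\min_x\Big\{\Big\|h-\sum_{j=0}^kx_ja_j\Big\|^2+|x|_\nu^2\Big\},\qquad|x|_\nu^2=\sum_{j=0}^k\frac{x_j^2}{\nu_j}.\tag{14}
$$

*Proof of Theorem 1.* The class (4) is closed under scaling. By (3), it suffices to show that its smallest mean squared error for estimating $h$ is $1+o(1)$ times (14).

**Lower bound on the error.** Any estimator in the class can be written as $\hat g=\sum_n(c_nX_n+c_n'S_n)$. Put $m_n=\mathbb E[X_n\mid L_n]$ and $m_n'=\mathbb E[S_n\mid L_n]$. Expand them by (12) with $J=2k+3$, and call the remainders $r_n$ and $r_n'$.

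Let $\mathcal G$ be the event, determined by $L_1,\dots,L_N$, that:

1. $|\psi_j(Z_n)|\le d^{1/4}$ for all $n$ and all $j\le J$;
2. for all $n$, the conditional means of the three variables in F3, given $L_n$, are within $\tau d^{-1/4}$ of their unconditional means;
3. $\sum_n(\|r_n\|+\|r_n'\|)\le1$.

Then $\mathbb P(\mathcal G)\to1$. For the first two items, use Markov's inequality with $s>4k$ and a union bound. The sum in the third has expectation $O(1/d)$.

On $\mathcal G$, both $\|m_n-a_0\|^2$ and $\|m_n'\|^2$ are $O(\sqrt d)=o(\tau)$. The samples are independent given their log-weights. So on $\mathcal G$, the conditional error $e=\mathbb E[\|\hat g-h\|^2\mid L_1,\dots,L_N]$ satisfies
$$
e\ge\Big\|h-\sum_n(c_nm_n+c_n'm_n')\Big\|^2+(1-o(1))\sum_n(\tau c_n^2+\tau'c_n'^2).
$$
For any deterministic unit vector $u$, Cauchy–Schwarz now gives
$$
\langle u,h\rangle^2\le(1+o(1))\,e\,(1+D),\qquad D=\sum_n\Big(\frac{\langle u,m_n\rangle^2}\tau+\frac{\langle u,m_n'\rangle^2}{\tau'}\Big).\tag{15}
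$$
Neither $D$ nor the $o(1)$ term depends on the weights.

Let $D_0$ be $D$ with the remainders omitted. On $\mathcal G$ we have $|\sqrt D-\sqrt{D_0}|\le C/\sqrt\tau$, so (15) also holds with $D_0$ in place of $D$. With $b_j=\sigma^{-j}\langle u,a_j\rangle$,
$$
\mathbb ED_0=\frac N\tau\,\mathbb E\Big(\sum_{j\le J}\psi_j\Big(b_j-\frac{tb_{j-1}}\sigma\Big)\Big)^2+\frac N{\tau'\sigma^2}\,\mathbb E\Big(\sum_{j\le J}\psi_jb_{j-1}\Big)^2 .
$$
The Gram matrix of $\psi_0,\dots,\psi_J$ converges to $\mathrm{diag}(j!)$, and $\sigma\to\infty$. Hence
$$
\mathbb ED_0=(1+o(1))\frac N\tau\sum_{j\le J}j!\,b_j^2 .
$$
The terms with $j>k$ contribute $O(1/d)$. Therefore $1+\mathbb ED_0=(1+o(1))\langle u,(I+W)u\rangle$.

By Cauchy–Schwarz, $\mathbb E[1_{\mathcal G}/(1+D_0)]\ge\mathbb P(\mathcal G)^2/(1+\mathbb ED_0)$. Combining this with (15),
$$
\mathbb E\|\hat g-h\|^2\ge(1-o(1))\frac{\langle u,h\rangle^2}{\langle u,(I+W)u\rangle}.
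$$
Taking $u$ proportional to $(I+W)^{-1}h$ gives the lower bound.

**Upper bound on the error.** Define polynomials $P_j$ by $e^{\zeta L}/\mathbb Ee^{\zeta L}=\sum_jP_j(L)\zeta^j$. Then $P_0=1$, $\mathbb EP_j=0$ for $j\ge1$, and $\mathbb E[P_jX]=a_j-ta_{j-1}$. By F1, $\sigma^{-j}P_j$ is a polynomial in $Z$ whose coefficients converge to those of $\mathrm{He}_j/j!$.

Let $x$ attain the minimum in (14). Set $y_{k+1}=0$ and $y_j=x_j+ty_{j+1}$. Then $\sum_jy_j(a_j-ta_{j-1})=\sum_jx_ja_j$. Also $|y-x|_\nu\le C|y|_\nu/\sigma$, so $|y|_\nu=(1+o(1))|x|_\nu$.

Let $P=\sum_{j=1}^ky_jP_j$, and let bars denote sample averages. Consider the reweighted estimator
$$
\hat g=\frac1N\sum_n\big(y_0+P(L_n)-\bar P\big)X_n
=y_0a_0+\frac1N\sum_n\big(y_0+P(L_n)\big)Y_n-\bar P\,\bar Y .
$$
The first two terms on the right have total mean $\sum_jx_ja_j$. By F1 and F3, their variance is at most
$$
\frac1N\mathbb E\big[(y_0+P)^2\|Y\|^2\big]=(1+o(1))\frac\tau N\sum_j\frac{y_j^2\sigma^{2j}}{j!}=(1+o(1))|x|_\nu^2 .
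$$
Both $P$ and $Y$ are centered, so
$$
\mathbb E\|\bar P\bar Y\|^2\le CN^{-2}\|P\|_{L^4}^2\|Y\|_{L^4}^2\le C|x|_\nu^2/N .
$$
Since $N\to\infty$, the error of $\hat g$ is at most $1+o(1)$ times (14). ∎

*Proof of Corollary 2.* The quantity $\mathrm{SNR}^*_N$ is nondecreasing in $N$, so we may assume $N\to\infty$. Apply Theorem 1 with $k+1$. The last term of $W$ has norm $o(1)$ and can be dropped. Expression (14) is at least $(1-\pi_k)\|h\|^2$, which gives (7).

For (8), the Gram condition gives $\|a_j^\perp\|^2\asymp d$, and so $N_j\asymp d^j$. Scale $h$ to unit length. The minimizers in (14) then have bounded $\sqrt d\,x_j$.

Pass to a subsequence on which every $N/N_j$ converges in $[0,\infty]$. If the limit is infinite, the penalty on $x_j$ vanishes. If it is zero, $\sqrt d\,x_j\to0$. At most one index $j$ remains. If there is none, (8) follows. Otherwise, minimizing over the lower coefficients and then over $x_j$ gives
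$$
1-\pi_{j-1}-(\pi_j-\pi_{j-1})\frac{\nu_j\|a_j^\perp\|^2}{1+\nu_j\|a_j^\perp\|^2}+o(1).
$$
This is (8), because $\nu_j\|a_j^\perp\|^2=N/N_j$. ∎

### B.3 Fully-Factorized Distributions

*Proof of Theorem 3.* Condition (9) forces $\eta\le1/2$. Let $\Omega\subset\mathbb C$ be the open $\eta^2/4$-neighborhood of the segment from $0$ to $\alpha$. For $\zeta\in\Omega$, let $\zeta_0$ be the nearest point of the segment.

Jensen's inequality gives $\mathbb Ee^{\zeta_0\bar\ell_i}\ge1$. Since $e^{\zeta_0\bar\ell_i}\le1+e^{\alpha\bar\ell_i}$, condition (9) gives
$$
\big|\mathbb Ee^{\zeta\bar\ell_i}-\mathbb Ee^{\zeta_0\bar\ell_i}\big|\le\frac{\eta^2}4\,\mathbb E\big[e^{\zeta_0\bar\ell_i}|\bar\ell_i|e^{\eta|\bar\ell_i|/2}\big]\le\frac12,
\qquad\big\|\mathbb E[e^{\zeta\bar\ell_i}G_i]\big\|\le\eta^{-2}.
$$
By independence, $h_i(\zeta)=\mathbb E[e^{\zeta\bar\ell_i}G_i]/\mathbb Ee^{\zeta\bar\ell_i}$. So $h(\zeta)$ is holomorphic on $\Omega$, with norm at most $H=2\sqrt d/\eta^2$.

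Let $\varphi$ be the conformal map from the unit disc onto $\Omega$ with $\varphi(0)=0$ and $\varphi'(0)>0$. Since $\Omega$ is symmetric about the real axis, $\varphi$ has real Taylor coefficients and $\varphi^{-1}(\alpha)$ is real. Put $\theta=|\varphi^{-1}(\alpha)|<1$.

By Cauchy's estimates, the Taylor coefficients of $h\circ\varphi$ have norm at most $H$. Its Taylor polynomial of degree $k$, evaluated at $\varphi^{-1}(\alpha)$, is therefore within $H\theta^{k+1}/(1-\theta)$ of $h(\alpha)$. Because $\varphi(0)=0$, this value equals $\sum_{j\le k}x_ja_j$, with real $x_j$ that depend only on $(\alpha,\eta,k)$. This bounds the bias.

Finally, $\|G\|_{L^4}$ and every $\|L\|_{L^s}$ are $O(\sqrt d)$. By (11), the variance of $g^{\rm cum}$ is at most $C_kd^{k+1}/N$. ∎

*Proof of Proposition 4.* Choose a nonzero smooth function $b\ge0$ with compact support in $(0,1)$. For $r=1,\dots,m+1$, choose disjoint intervals in $(0,1)$ of lengths $2^{-m-2}\binom{m+1}r$. Let $b_r$ be $b$ with its domain mapped affinely onto the $r$-th interval. For a small $\gamma>0$, put
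$$
f_+=\sum_{r\text{ even}}rb_r,\qquad f_-=\sum_{r\text{ odd}}rb_r,\qquad \ell(z)=\gamma f_{\mathrm{sign}(z)}\big(e^{-z^2/2}\big).
$$
The function $\ell$ is smooth and compactly supported. Hence $p_1(z)\propto e^{\ell(z)-z^2/2}$ has the required curvature when $\gamma$ is small.

Let $z\sim\mathcal N(0,1)$ and $j\ge1$. Substituting $e^{-z^2/2}$ on each half-line gives
$$
\mathbb E[z\,\ell(z)^j]=\frac{\gamma^j\,2^{-m-2}\int b^j}{\sqrt{2\pi}}\sum_{r=1}^{m+1}(-1)^r\binom{m+1}rr^j .
$$
The sum is a finite difference of order $m+1$. It vanishes for $1\le j\le m$ and is nonzero for $j=m+1$. Here $S_i=z_i$, so (2) gives
$$
h_i(\zeta)=-\frac{\mathbb E[ze^{\zeta\ell}]}{\zeta\,\mathbb Ee^{\zeta\ell}}=c_*\gamma^{m+1}\zeta^m\big(1+O(\gamma\zeta)\big),\qquad c_*\ne0 .
$$
Fix $\gamma$ small enough that $h_i(\alpha)\neq0$. Then $a_0=\dots=a_{m-1}=0$, while $a_m$ and $h$ are fixed nonzero multiples of the all-ones vector.

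A1 is immediate. A2 holds because $\ell'\ne0$ on some interval. A3 holds because $G_i=-\ell'(z_i)$ is not an affine function of $S_i=z_i$.

The first limit follows from (7), since $\pi_{m-1}=0$. For the second, monotonicity lets us assume $N\le d^{m+1}$. Then $h$ is an eigenvector of $W$ with eigenvalue at least $cN/d^m$, and (6) applies. ∎

### B.4 The Grid Model

*Proof of Theorem 5.* Up to a constant, $L=\beta\sum_{i\sim j}v_iv_j$. Also $S_i=z_i$ and $G_i=-\beta(1-v_i^2)\sum_{j\sim i}v_j$.

A1 is immediate. A2 holds by considering the event $|\sum_{j\sim i}v_j|\ge1/2$. A3 holds because $\mathrm{Var}(G_i+tz_i)\ge\mathbb E\,\mathrm{Var}(G_i\mid z_i)\ge c$ for every $t$.

Suppose that $i$ is at distance more than $k+2$ from the outside of the box. Under $z\mapsto-z$, the variable $G_i$ is odd and every factor contained in $\mathcal B(i,k+1)$ is even. By Lemma 7, $a_{j,i}=0$ for all $j\le k$. So $a_0,\dots,a_k$ are supported on $O(\sqrt d)$ sites.

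We have $|h_i|\le4|\beta|$, and we show below that $|h_i|\ge c$. It follows that $\pi_k=O(d^{-1/2})$ for every fixed $k$, and (7) completes the proof.

The lower bound on $|h_i|$ is a version of the argument of Peierls (1936). From now on, probabilities refer to the tilted law, proportional to $e^{\alpha L}q_w$. Let $z_*$ be a standard normal variable.

Given all the other variables, $|z_i|$ has a density proportional to $\cosh(H\tanh x)e^{-x^2/2}$ on $x>0$, for some number $H$. It therefore stochastically dominates $|z_*|$. So for any edge $ij$ and any $b\in(0,1)$,
$$
\mathbb E\big[e^{-2\alpha\beta|v_iv_j|}\ \big|\ z_l,\ l\ne i,j\big]\le\theta_0:=2\,\mathbb P(|\tanh z_*|<b)+e^{-2\alpha\beta b^2}.\tag{16}
$$
Choosing $b$ small and then $\alpha\beta$ large makes $\theta_0$ arbitrarily small.

If $z_i<0$, the outer boundary of its cluster of negative sites is a contour $\Gamma$ around $i$, and the signs disagree across every edge of $\Gamma$. Negating all variables inside $\Gamma$ preserves $q_w$ and increases $\alpha L$ by $2\alpha\beta\sum_{jl\in\Gamma}|v_jv_l|$. The probability that the signs disagree across a given contour is therefore at most
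$$
\mathbb E\exp\Big(-2\alpha\beta\sum_{jl\in\Gamma}|v_jv_l|\Big)\le\theta_0^{|\Gamma|/4}.
$$
For the last inequality, the grid edges split into four matchings, so $\Gamma$ contains at least $|\Gamma|/4$ disjoint edges. Apply (16) to each of them in turn.

At most $r3^r$ contours of length $r$ surround $i$. Put $\mu=\mathbb E|\tanh z_*|$. For $\alpha\beta$ large enough,
$$
\mathbb P(z_i<0)\le\sum_{r\ge4}r3^r\theta_0^{r/4}\le\mu/4,
\qquad\text{so}\qquad
\mathbb Ev_i\ge\mathbb E|v_i|-2\,\mathbb P(z_i<0)\ge\mu/2 .
$$
Given all the $|z_j|$, the signs form an Ising model with nonnegative couplings and fields. In such a model every spin has nonnegative mean (Griffiths, 1967). Since $|z_i|\ge|v_i|$, we get $\mathbb Ez_i\ge\mathbb Ev_i$. By (2), $|h_i|=|\mathbb Ez_i|/|\alpha|\ge\mu/(2|\alpha|)$. ∎

### B.5 Full-Rank Gaussians

*Proof of Theorem 6.* Up to a constant, $L=-\frac12\epsilon^\top M\epsilon$. Direct differentiation gives $G=B\epsilon\epsilon^\top$ and $S=A^{-\top}(\epsilon\epsilon^\top-I)$. Tilting by $e^{\zeta L}$ changes the law of $\epsilon$ to $\mathcal N(0,(I+\zeta M)^{-1})$. The formulas for $h$, $a_j$ and $\sigma^2$ follow. We now verify F1–F3.

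An orthogonal change of the variable $\epsilon$ makes $M$ diagonal and preserves Frobenius norms. Then $L$ is a sum of the independent terms $-\frac12(\lambda_i-1)(\epsilon_i^2-1)$. The $\lambda_i$ are bounded, and at least $cd$ of them satisfy $|\lambda_i-1|\ge c$. So Lemma 8 applies, and gives F1.

By symmetry under sign changes, $\mathbb E[\epsilon\epsilon^\top\mid L]$ is diagonal. Apply (12) to $U_i=\epsilon_i^2$, for which $u_{j,i}=(1-\lambda_i)^j$. Multiplying by $B$ and by $A^{-\top}$, which have bounded operator norms, gives the expansions for $G$ and $S$.

For matrices $B_1,B_2$ of bounded operator norm, and $Q=B_1^\top B_2$,
$$
\big\langle B_1(\epsilon\epsilon^\top-I),B_2(\epsilon\epsilon^\top-I)\big\rangle=(\epsilon^\top Q\epsilon)(\|\epsilon\|^2-2)+\mathrm{tr}\,Q .
$$
This has mean $(d+1)\,\mathrm{tr}\,Q$. Each of the two quadratic forms has mean $O(d)$ and fluctuations $O(\sqrt d)$ in every $L^s$, so their product has fluctuations $O(d^{3/2})$.

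We obtain the formula for $\tau$, together with $\tau'\asymp d^2$, $\tau\le Cd^2$ and $|t|\le C$. Moreover,
$$
\|B+tA^{-\top}\|^2\ge c\|M+tI\|^2\ge c\sum_i(\lambda_i-\bar\lambda)^2,
$$
so $\tau\asymp d^2$. This proves F2 and F3. The proofs in Section B.2 now apply, and the $j$-th term of $W$ has norm $O(N/d^{j+1})$.

For the last claim, let $R$ be the Chebyshev polynomial of degree $k+1$ for the interval $[u_-,u_+]$, normalized by $R(0)=1$. On that interval it satisfies the classical bound
$$
|R|\le2\left(\frac{\sqrt{u_+}-\sqrt{u_-}}{\sqrt{u_+}+\sqrt{u_-}}\right)^{k+1}.
$$
Define the coefficients by the polynomial identity
$$
\sum_{j=0}^kx_j(-y)^j=\frac{1-R(1+\alpha y)}{1+\alpha y}.
$$
The bias of $g^{\rm cum}$ is then $-h\,R(I+\alpha M)$, whose norm is at most $\|h\|\max_{[u_-,u_+]}|R|$. Since $\|G\|_{L^4}\le Cd$, inequality (11) bounds the variance by $C_kd^{k+2}/N$. Finally, $\|h\|^2\ge c\|M\|^2\ge cd$, and (3) gives the result. ∎
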